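# Exact Confidence Intervals for Bounded Lipschitz Stochastic Programs by Sequential Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract** Higher-order methods reduce the coverage error of confidence intervals for the optimal value of a stochastic program. We show that the error can be removed entirely if the number of scenarios is random. For a compact feasible set in $\mathbb R^d$ and an integrand with a known bound and Lipschitz constant, we construct a randomized sequential estimator whose error has a known distribution under every law of the scenarios. Its variance is $O(1/N)$, where $N$ is a nominal sample size, and it gives exact confidence bounds at all levels. Under quadratic growth at a unique solution, these bounds agree asymptotically with the normal bounds from $N$ scenarios. Suppose also that the integrand is differentiable in mean with a quadratic remainder, and that the optimal value has a Dini continuous Hessian under linear perturbations. Then the expected number of scenarios is at most $N+N^{1/2+o(1)}$. These conditions allow nonsmooth two-stage programs. We prove that a bounded sample size cannot suffice in general, and that the Dini condition is necessary for a uniform summable bound on the tail of the sample size. The results count scenarios; we do not give a computationally efficient implementation.

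**Keywords** Stochastic programming · Exact coverage · Resampling · Sequential estimation · Bernoulli factory

**Mathematics Subject Classification** 90C15 · 62L12 · 62G15

## 1 Introduction

Consider the optimal value
$$v^*=\min_{x\in X}f(x),\qquad f(x)=\mathbb E F(x,u),\tag{1}$$
where the law $P$ of $u$ is accessible only through independent scenarios $u_1,u_2,\dots$. The sample average approximation (SAA) is
$$v_N=\min_{x\in X}\frac1N\sum_{i=1}^NF(x,u_i).$$
If (1) has a unique solution $x^*$, standard conditions make $\sqrt N(v_N-v^*)$ asymptotically normal with variance $\sigma^2=\operatorname{Var}F(x^*,u)$ [16]. The resulting one-sided intervals typically have coverage error of order $N^{-1/2}$.

Anitescu and Petra [1], motivated by applications with very expensive scenarios, reduced this error to $O(N^{-1+a})$ for every $a>0$. They use two samples of size $N$, and they need a differentiable integrand, a Lipschitz Hessian of $f$, and a unique nondegenerate solution. They leave open the use of a single sample and the treatment of two-stage programs with inequality constraints.

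We ask how many scenarios it costs to make the coverage error zero. Our procedure takes a pilot sample of size about $\sqrt N$ and a main sample of size $N$, which it doubles until a randomized rule stops it. Write $T$ for the final size of the main sample. For compact $X$ and an integrand with a known bound and Lipschitz constant, we prove the following.

1. The procedure has exactly the nominal coverage, at every level and under every law. No convexity, differentiability, or uniqueness is needed, and first-stage variables may be integer (Theorem 1).
2. Under quadratic growth at a unique solution, its intervals are asymptotically the usual normal intervals. Under two further local regularity conditions, $\mathbb ET\le N+N^{1/2+o(1)}$. These conditions hold under the assumptions of [1], and for nondegenerate convex two-stage programs whose right-hand sides have smooth densities (Theorem 2).
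3. Up to logarithms, $\mathbb P(T>n)$ is at most of order $n^{-1/2}$ in general, $n^{-1}$ under quadratic growth, and $n^{-3/2}$ under the assumptions of [1]. No nontrivial exact one-sided procedure improves any of these exponents uniformly over the corresponding class (Theorem 3).

The procedure is not told which case holds. Regularity affects how long it samples and has no effect on its coverage.

## 2 Exact Confidence Intervals

A *sequential procedure* draws scenarios until a possibly randomized stopping time and then reports an output. An upper confidence bound $U_\alpha$ is *exact* on a family of laws if
$$\mathbb P(v^*\le U_\alpha)=\alpha\tag{2}$$
under every law in the family. If $V-v^*$ has a known symmetric density with quantiles $q_\alpha$, then $U_\alpha=V+q_\alpha$ satisfies (2) for every $\alpha$. Two such bounds give an exact equal-tailed interval. It is enough that the density be known conditionally on a pilot sample.

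The methods we know for (1) do not achieve (2). Bootstrap and subsampling intervals [3] and empirical likelihood intervals [13] are asymptotic, as are the higher-order corrections in [1,6,7]. The finite-sample bounds of Guigues, Juditsky, and Nemirovski [5] are conservative. Blanchet and Glynn [2] use a random sample size to estimate $v^*$ without bias under regularity conditions, but the law of their error is unknown. At nondifferentiable points, such as ties between solutions, Hirano and Porter [8] rule out even locally asymptotically quantile-unbiased estimators based on fixed sample sizes.

Sequential constructions of exact pivots go back to Stein [17], for a normal mean. Huber [11] gives one for the mean of a variable in $[0,1]$. It works through Bernoulli observations, so its width does not adapt to the variance of the original variable.

Our main tool comes from the theory of Bernoulli factories, which simulate a coin of bias $g(p)$ from a coin of unknown bias $p$ [12,15]. We use a density version of the reverse-time martingale sampler of Łatuszyński, Kosmidis, Papaspiliopoulos, and Roberts [14]. The connection between the smoothness of $g$ and the tail of the running time is due to Nacu and Peres [15] and to Holtz, Nazarov, and Peres [10], and it guides our lower bound.

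Here the unknown is an entire law, and the optimal value may be nonsmooth arbitrarily near a regular law. We also cannot lose a constant factor in either width or sample size. The new ingredient is a data-dependent reserve of probability mass. It is large enough to pay for all later corrections under every law, and it is small when the sample comes from a regular law.

**Notation:** We write $Q\varphi=\int\varphi\,dQ$ and $v(Q)=\min_{x\in X}QF(x,\cdot)$. A *sample* $Z$ is an unordered list of scenarios, with repetitions allowed; it also denotes its empirical law. Its size is $|Z|$. If $|Z|$ is even, $Z^*$ is a uniformly chosen half of $Z$, drawn without replacement. The symbols $\mathbb E^*$ and $\operatorname{Var}^*$ refer to this choice. The standard normal quantiles are $z_\alpha$, and constants $C$ may change between occurrences.

## 3 Sequential Half-Sample Confidence Intervals

The following assumption is in force throughout.

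**[B0]** The sets $\emptyset\ne X\subset K\subset[-1,1]^d$ are compact. The integrand is measurable in $u$. For all $x,x'\in K$ and all possible scenarios $u$,
$$|F(x,u)|\le1,\qquad |F(x,u)-F(x',u)|\le\|x-x'\|.$$

Any known bounds can be brought to this form by rescaling. In this section, constants depend only on $d$. Fix an even integer $N\ge4$ and put
$$n_l=2^lN\quad(l\ge0),\qquad \tau=\frac1{\sqrt N\log N}.$$

### 3.1 A Distance Between Samples

Let $\mathcal G_n$ consist of the functions
$$u\mapsto\min\Big\{1,\Big(a_0+\sum_{i=1}^{d+2}a_iF(x_i,u)\Big)_+\Big\},\qquad x_i\in K,\quad |a_i|\le n,$$
and define
$$D_n(Q,Q')=\sup_{\varphi\in\mathcal G_n}\big|\sqrt{Q\varphi}-\sqrt{Q'\varphi}\big|.$$
These pseudometrics are nondecreasing in $n$. Since $(1+F(x,\cdot))/2\in\mathcal G_n$,
$$|v(Q)-v(Q')|\le\sup_{x\in K}|(Q-Q')F(x,\cdot)|\le4D_n(Q,Q').\tag{3}$$

**Lemma 1** *There is $A=A(d)\ge2$ with the following property. Put $\delta_n=A\sqrt{\log n/n}$. Let $Z$ consist of $n\ge2$ draws from a law $Q$, taken independently or, if $Q$ is a sample, without replacement. Then*
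$$\mathbb P\big(D_n(Z,Q)>\delta_n\big)\le n^{-21}.$$

*Proof* Let $\varphi$ take values in $[0,1]$ and put $p=Q\varphi$. For both kinds of sampling, Hoeffding's inequalities [9, Theorems 1 and 4] give $\mathbb P(Z\varphi\ge q)\le e^{-n\,\mathrm{kl}(q,p)}$ for $q\ge p$, and the corresponding lower-tail bound. Here $\mathrm{kl}$ is the Bernoulli relative entropy, which is at least $(\sqrt q-\sqrt p)^2$. Hence
$$\mathbb P\big(|\sqrt{Z\varphi}-\sqrt{Q\varphi}|>y\big)\le2e^{-ny^2}.$$
By [B0], discretizing the parameters gives a $1/n$-net of $\mathcal G_n$ in the supremum norm with at most $n^C$ elements. Passing to the net changes $D_n$ by at most $2n^{-1/2}$. A union bound proves the claim for large $A$. □

We call a half-sample $Z^*$ of size $n$ *typical* if $D_n(Z^*,Z)\le\delta_n$. For **every** $Z$, the probability of an atypical half is at most $n^{-21}$. We will also use
$$\delta_n^2\ge1/n,\quad \delta_{2n}\le\delta_n\quad(n\ge2),\qquad\quad \delta_{2n}\le\tfrac78\delta_n\quad(n\ge4).\tag{4}$$

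### 3.2 Candidate Densities

Let $\zeta$ be standard normal. Let $\chi$ be independent of $\zeta$ with density $\kappa(y)=\frac2\pi(1+y^2)^{-2}$, which has mean zero and variance one. For $r\ge0$, denote by $H(\cdot,r)$ the density of $\sqrt r\,\zeta+\tau\chi$. Put $h=H(\cdot,0)$ and $M=N^{10}$.

**Lemma 2** *The following hold.*

*(a) $|\partial_y^iH|\le C\tau^{-i}H$ for $i\le3$, and $\partial_rH=\frac12\partial_y^2H$. Consequently,*
$$H(y',r')\le H(y,r)\exp\big(C|y-y'|/\tau+C|r-r'|/\tau^2\big).$$

*(b) $H(y',r')\le C\big(1+|y-y'|^2/\tau^2+|r-r'|/\tau^2\big)^4H(y,r)$.*

*(c) If $|m|\le3$ and $0\le r\le1$, then $h(t)/M\le H(t-m,r)\le Mh(t)$ for all $t$.*

*Proof* Part (a) follows from $|\kappa^{(i)}|\le C\kappa$ and the heat equation.

Put $B(z)=4(1+z^2/\tau^2)^2$. The inequality $1+y^2\le2(1+z^2)(1+(y+z)^2)$ gives $B(z)^{-1}\le H(y-z,r)/H(y,r)\le B(z)$. By Jensen's inequality, every random shift $S$ therefore satisfies
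$$\frac1{\mathbb EB(S)}\le\frac{\mathbb EH(y-S,r)}{H(y,r)}\le\mathbb EB(S).$$
A deterministic shift and a Gaussian shift give (b). For (c), take $S=m+\sqrt r\zeta$. Since $1/N\le\tau\le1$,
$$\mathbb EB(S)\le4N^4\,\mathbb E(19+2\zeta^2)^2=1796N^4\le M.\qquad\square$$

For a sample of even size, define the usual half-sample bias correction and variance estimate:
$$m(Z)=2v(Z)-\mathbb E^*v(Z^*),\qquad r(Z)=\operatorname{Var}^*v(Z^*).$$
Note that $|m(Z)|\le3$. Let $Z_{\rm p}$ be a pilot sample whose size $n_{\rm p}$ is the least even integer not below $\sqrt N$. Set
$$s^2=\frac1N\Big(\min\{1,n_{\rm p}\,r(Z_{\rm p})\}+\frac1{\log N}\Big).\tag{5}$$

Our goal is to generate $V$ with density $H(t-v^*,s^2)$. A sample $Z$ suggests the candidate density
$$W(Z,t)=H\big(t-m(Z),\,(s^2-r(Z))_+\big).$$
Its Gaussian component supplies the part of the variance $s^2$ that is not already present in $m(Z)$.

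For $|Z|=n_j$ with $j\ge1$, define the *defect*
$$\rho(Z)=\sup_t\Big(1-\frac{W(Z,t)}{\mathbb E^*W(Z^*,t)}\Big)_+.$$
Thus $\rho(Z)\le1$, and $\rho(Z)\le x$ whenever $\mathbb E^*W(Z^*,\cdot)\le(1+x)W(Z,\cdot)$ with $x\ge0$. For $|Z|=n_l$, define the *reserve*
$$\beta_l(Z)=\sum_{j>l}\sup\big\{\rho(Z'):\ |Z'|=n_j,\ D_{n_l}(Z',Z)<8\delta_{n_l}\big\}.\tag{6}$$
The suprema range over hypothetical larger samples and require no new draws from $P$. Because the inequality in (6) is strict, $\beta_l$ is lower semicontinuous in $s$ and in the functions $F(\cdot,u)\in C(K)$, $u\in Z$. In particular, it is measurable.

**Lemma 3** *Every sample of even size $n\ge4$ satisfies $|m(Z)-v(Z)|\le C\delta_n$ and $r(Z)\le C\delta_n^2$. Moreover,*
$$\rho(Z)\le C\delta_{n_j}/\tau\quad(|Z|=n_j,\ j\ge1),\qquad \beta_l(Z)\le C\delta_{n_l}/\tau\quad(|Z|=n_l).$$

*Proof* Lemma 1 and (3) give $\mathbb E^*|v(Z^*)-v(Z)|^2\le C\delta_n^2$, which proves the first assertion.

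Now let $n=n_j$. A typical half satisfies $|m(Z^*)-m(Z)|\le C\delta_n$ and $|r(Z^*)-r(Z)|\le C\delta_n^2$. We may assume $\delta_n\le\tau$, since $\rho\le1$. Lemma 2(a) then gives $W(Z^*,t)\le(1+C\delta_n/\tau)W(Z,t)$. By Lemma 2(c), atypical halves contribute at most
$$M^2(n/2)^{-21}\le4N/n^2\tag{7}$$
to $\mathbb E^*W(Z^*,t)/W(Z,t)$. This proves the bound on $\rho$. Summing it with (4) gives the bound on $\beta_l$. □

### 3.3 The Stopping Rule

Put $\varepsilon_l=2Mn_l^{-21}$ and $\widetilde W=W-\varepsilon_0h$. Since $\varepsilon_0\le1/(2M)$, Lemma 2(c) gives $\widetilde W\ge W/2$. For $|Z|=n_l$, define
$$L_l(Z,t)=(1-2\beta_l(Z))_+\widetilde W(Z,t)+(\varepsilon_0-\varepsilon_l)h(t).$$
This function is nonnegative, and its missing mass is
$$R_l(Z)=1-\int L_l(Z,t)\,dt=(1-\varepsilon_0)\min\{1,2\beta_l(Z)\}+\varepsilon_l>0.\tag{8}$$

**Lemma 4** *For every sample $Z$ of size $n_{l+1}$ and every $t$,*
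$$\mathbb E^*L_l(Z^*,t)\le L_{l+1}(Z,t).$$

*Proof* Let $Z^*$ be typical. Then $Z$ is admissible in the first supremum defining $\beta_l(Z^*)$. Any $Z'$ admissible in $\beta_{l+1}(Z)$ is admissible in $\beta_l(Z^*)$ as well, because (4) gives
$$D_{n_l}(Z',Z^*)<8\delta_{n_{l+1}}+\delta_{n_l}\le8\delta_{n_l}.$$
Hence $\beta_l(Z^*)\ge\rho(Z)+\beta_{l+1}(Z)$, and so
$$(1-2\beta_l(Z^*))_+\le(1-2\beta_{l+1}(Z))_+\,(1-2\rho(Z))_+.$$
The definition of $\rho$ gives $\widetilde W(Z,t)\ge\mathbb E^*\widetilde W(Z^*,t)-\rho(Z)\mathbb E^*W(Z^*,t)$. Since $0\le W\le2\widetilde W$, it follows that
$$\widetilde W(Z,t)\ge(1-2\rho(Z))_+\,\mathbb E^*\widetilde W(Z^*,t).$$
Atypical halves contribute at most $Mn_l^{-21}h(t)$ to the expectation of the first term of $L_l$. Therefore
$$\mathbb E^*L_l(Z^*,t)\le(1-2\beta_{l+1}(Z))_+\widetilde W(Z,t)+\big(Mn_l^{-21}+\varepsilon_0-\varepsilon_l\big)h(t).$$
The claim follows from $\varepsilon_l-\varepsilon_{l+1}\ge Mn_l^{-21}$. □

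Let $Z_l$ consist of the first $n_l$ scenarios of a sequence independent of the pilot. To *try* a nonnegative function of integral $p\le1$ means the following: with probability $p$, stop and draw $V$ from the normalized function; otherwise continue. Each try uses fresh randomness.

> **Procedure for exact confidence bounds**
>
> 1. Draw the pilot sample and compute $s^2$ from (5).
> 2. Draw $Z_0$ and try $L_0(Z_0,\cdot)$.
> 3. For $l=1,2,\dots$, until stopped, extend the sample to $Z_l$ and try
> $$\frac{L_l(Z_l,\cdot)-\mathbb E^*L_{l-1}(Z_l^*,\cdot)}{\mathbb E^*R_{l-1}(Z_l^*)}.$$
> 4. On stopping at stage $l$, set $T=n_l$. Return $U_\alpha=V+q_\alpha$, where $q_\alpha$ is the $\alpha$-quantile of $H(\cdot,s^2)$.

The function in step 3 is nonnegative by Lemma 4. Its integral is $1-R_l(Z_l)/\mathbb E^*R_{l-1}(Z_l^*)<1$, so the procedure is well defined.

**Theorem 1** *Assume [B0]. For every even $N\ge4$ and every law $P$, the procedure stops almost surely. Conditionally on the pilot, $V-v^*$ has density $H(\cdot,s^2)$. In particular,*
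$$\mathbb P(v^*\le U_\alpha)=\alpha\quad(0<\alpha<1),\qquad \mathbb EV=v^*,\qquad \operatorname{Var}V\le3/N.$$
*For $n\in\{N,2N,4N,\dots\}$,*
$$\mathbb P(T>n)\le C\log N\sqrt{N\log n/n}.$$

*Proof* Condition on the pilot. Let $\mathcal S_l$ be the $\sigma$-field of symmetric events in the first $n_l$ scenarios. We claim that, for every Borel set $B$,
$$\mathbb P(T\le n_l,\ V\in B\mid\mathcal S_l)=\int_BL_l(Z_l,t)\,dt.\tag{9}$$

For $l=0$ this is step 2. Suppose that it holds for $l-1$. The scenarios added at stage $l$ are independent of the past, so they can be adjoined to $\mathcal S_{l-1}$ without changing the identity. The enlarged $\sigma$-field contains $\mathcal S_l$. Given $\mathcal S_l$, the sample $Z_{l-1}$ is a uniform half of $Z_l$. Hence
$$\mathbb P(T\le n_{l-1},\ V\in B\mid\mathcal S_l)=\int_B\mathbb E^*L_{l-1}(Z_l^*,t)\,dt.$$
Taking $B=\mathbb R$ shows that stage $l$ is reached with conditional probability $\mathbb E^*R_{l-1}(Z_l^*)$. The try at that stage depends only on $Z_l$ and fresh randomness. Adding its contribution proves (9).

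It follows that
$$\mathbb P(T>n_l)=\mathbb ER_l(Z_l).\tag{10}$$
By (8) and Lemma 3, this is at most $C\delta_{n_l}/\tau$. This proves the tail bound and almost sure termination.

As $l\to\infty$, Lemmas 1 and 3 and (3) give $m(Z_l)\to v^*$, $r(Z_l)\to0$, and $\beta_l(Z_l)\to0$ in probability. Thus $L_l(Z_l,t)\to H(t-v^*,s^2)$ in probability for each $t$. Since $0\le L_l\le(M+1)h$, dominated convergence in the expectation of (9) gives
$$\mathbb P(V\in B)=\int_BH(t-v^*,s^2)\,dt.$$
The remaining assertions follow from the symmetry of $H$ and from $s^2+\tau^2\le3/N$. □

Applied to $(F(x,u)-F(\hat x,u))/2$, the theorem also gives exact bounds for the optimality gap of a fixed decision $\hat x\in X$. If sampling is cut off at a budget $n$, with an arbitrary output in that event, the coverage error is at most $\mathbb P(T>n)$.

## 4 Asymptotic Results for Regular Stochastic Programs

We now show that the same procedure rarely goes beyond $N$ scenarios when (1) is regular. We use the following conditions, with positive constants $\mu,c_0,C_0$.

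**[B1]** There is $x^*\in X$ such that $f(x)\ge f(x^*)+\mu\|x-x^*\|^2$ on $X$.

**[B2]** The set $K$ contains the ball of radius $c_0$ about $x^*$. For some measurable vector $G(u)$, the remainder
$$J_y(u)=F(x^*+y,u)-F(x^*,u)-G(u)^\top y$$
satisfies $\mathbb E|J_y(u)|\le C_0\|y\|^2$ for $\|y\|\le c_0$.

**[B3]** The perturbed value
$$\Psi(g)=\min_{x\in X}\{f(x)-v^*+g^\top(x-x^*)\}$$
is twice continuously differentiable for $\|g\|\le c_0$, and there $\|\nabla^2\Psi(g)-\nabla^2\Psi(g')\|\le\omega(\|g-g'\|)$. The function $\omega:[0,\infty)\to[0,C_0]$ is concave and nondecreasing.

We put $\gamma=1$ if [B2] holds in the stronger form $\sup_u|J_y(u)|\le C_0\|y\|^2$, and $\gamma=1/2$ otherwise. The *Dini condition* is
$$\int_0^1\frac{\omega(t)}t\,dt<\infty.\tag{11}$$

**Discussion** Suppose, as in [1], that $X$ is described by $C^3$ constraints and that $f$ has a Lipschitz Hessian. Suppose that the solution is unique, is interior to $K$, and satisfies linear independence of the active constraint gradients, strict complementarity, and the second-order sufficient condition. The last condition and compactness give [B1].

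For small $g$, [B1] confines all perturbed solutions to a small neighborhood of $x^*$. The implicit function theorem for the optimality system [4] then gives a unique solution $x(g)$ with the same active set. This solution and its multipliers are $C^1$ in $g$. We have $\nabla\Psi(g)=x(g)-x^*$, and $-\nabla^2\Psi(g)$ is a block of the inverse Karush–Kuhn–Tucker matrix. Thus [B3] holds with $\omega(t)\le Ct$. The uniformly Lipschitz gradients of the integrand in [1] give [B2] with $\gamma=1$.

If $F(\cdot,u)$ is convex, it need not be differentiable. Take $G(u)$ to be a measurable subgradient at $x^*$. Then $J_y\ge0$ and $\mathbb EJ_y=f(x^*+y)-f(x^*)-\nabla f(x^*)^\top y$, so the smoothness of $f$ alone gives [B2].

For example, let $F(x,u)=c(x)+\mathcal Q(b-Ax)$, where $c$ is convex and $C^3$, and $\mathcal Q$ is the everywhere finite value function of a convex second-stage problem with inequality constraints. Let $A$ be a bounded random matrix. Let $b$ be independent of $A$ and have a compactly supported $C^2$ density. Convolution with this density gives $f$ a Lipschitz Hessian on bounded sets. Hence [B1]–[B3] and (11) hold at a first-stage solution of the kind described above, with no nondegeneracy condition on the second stage.

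**Notation:** In this section $Y=F(x^*,\cdot)$ and $\sigma^2=\operatorname{Var}_PY\le1$. The constants $C$ and $k_0$ depend only on $d$ and on the constants in the assumptions being used. We write $\Lambda$ for any factor bounded by $C(\log N)^C$.

### 4.1 A Local Expansion of the Optimal Value

The reserve (6) involves every larger sample near the observed one. We therefore need an expansion that holds deterministically on a neighborhood of $P$.

**Lemma 5** *Assume [B1]. Let $k\ge k_0$, $\delta=\delta_k$, and $D_k(Q,P)\le11\delta$. Then*
$$|v(Q)-QY|\le C\delta^2,\qquad|\operatorname{Var}_QY-\sigma^2|\le C\delta.$$
*Assume also [B2]. With $e_i$ the coordinate vectors, put $\Gamma_i=(F(x^*+\delta e_i,\cdot)-Y)/\delta$ and $g(Q)=(Q-P)\Gamma$. Then*
$$\|g(Q)\|\le C\delta,\qquad|v(Q)-QY-\Psi(g(Q))|\le C\delta^{2+\gamma}.$$

*Proof* Let $\varphi$ be a linear combination of at most $d+2$ functions $F(x_i,\cdot)$. Suppose that $|\varphi|\le b$ and that its coefficients are at most $kb$ in absolute value. Its positive and negative parts, divided by $b$, belong to $\mathcal G_k$. Therefore
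$$|(Q-P)\varphi|\le C\big(\delta\sqrt{b\,P|\varphi|}+\delta^2b\big)\le C\delta b.\tag{12}$$

For $x\in X$, write $y=x-x^*$. Take $\varphi=F(x,\cdot)-Y$ and $b=\|y\|+\delta$. Then
$$QF(x,\cdot)-QY\ge\mu\|y\|^2-C\delta(\|y\|+\delta).$$
The left side vanishes at $x^*$. This proves the first bound, and shows that all minimizers for $Q$ satisfy $\|y\|\le C\delta$.

The variance bound follows from (3) and the identity
$$Y^2=2\int_0^1\big[(Y-a)_++(-Y-a)_+\big]\,da,$$
since both functions in the bracket belong to $\mathcal G_k$.

Now assume [B2]. Inequality (12) gives $\|g(Q)\|\le C\delta$. By [B1], the minimizers defining $\Psi(g(Q))$ also satisfy $\|y\|\le C\delta$. For $y$ in a ball of radius $C\delta$ containing both sets of minimizers, take
$$\varphi=F(x^*+y,\cdot)-Y-\Gamma^\top y=J_y-\sum_i\frac{y_i}\delta J_{\delta e_i}.$$
This is a combination of $d+2$ values of $F$ with bounded coefficients, and $P|\varphi|\le C\delta^2$. We can use $b=C\delta$ in (12), or $b=C\delta^2$ when $\gamma=1$. Both choices are admissible because $k\delta^2\ge1$. Hence $|(Q-P)\varphi|\le C\delta^{2+\gamma}$. Finally,
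$$QF(x,\cdot)-QY=f(x)-v^*+g(Q)^\top y+(Q-P)\varphi,$$
and minimizing over the feasible points of the ball completes the proof. □

Let $Z^{**}$ be a uniform half of $Z^*$, and define
$$\Delta(Z)=\mathbb E^*m(Z^*)-m(Z)=3\mathbb E^*v(Z^*)-\mathbb E^*v(Z^{**})-2v(Z).\tag{13}$$

**Lemma 6** *Assume [B1]. Let $k\ge k_0$, $\delta=\delta_k$, and $|Z|=n\in\{2k,4k,8k,\dots\}$.*

*(a) If $D_k(Z,P)\le10\delta$, then $|m(Z)-ZY|\le C\delta^2$ and $|r(Z)-\sigma^2/n|\le C\delta^3$.*

*(b) If $n\ge4k$ and $D_k(Z,P)\le9\delta$, then $|\Delta(Z)|\le C\delta^2$. If [B2] and [B3] also hold, then*
$$|\Delta(Z)|\le C\big(n^{-1}\omega(n^{-1/2})+\delta^{2+\gamma}\big).$$

*Proof* For any vector-valued function, its average over a uniform subsample of size $\nu$ has the same mean as over $Z$, and has covariance
$$(1/\nu-1/n)\,\Sigma_Z.\tag{14}$$
Here $\Sigma_Z$ is the sample covariance of the function, with divisor $n-1$.

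For (a), Lemma 5 applies to $Z$ and to every typical half. Atypical halves have probability at most $k^{-21}$, and always $|v(Z^*)-Z^*Y|\le2$. Thus $\mathbb E^*|v(Z^*)-Z^*Y|^2\le C\delta^4$. The bound on $m$ follows. By (14) and $n^{-1/2}\le\delta$,
$$r(Z)=\frac{\operatorname{Var}_ZY}{n-1}+O(n^{-1/2}\delta^2+\delta^4)=\frac{\sigma^2}n+O(\delta^3).$$

For (b), Lemma 5 applies to $Z$, $Z^*$, and $Z^{**}$ except with probability $2k^{-21}$. The functional $Q\mapsto QY$ contributes zero to (13), which gives the first bound.

For the second bound, let $\Pi$ be the quadratic Taylor polynomial of $\Psi$ at $g(Z)$. Its coefficients are bounded, by [B3] and the inequalities $-\|g\|^2/(4\mu)\le\Psi(g)\le0$. For $Q\in\{Z,Z^*,Z^{**}\}$, put $z=\|g(Q)-g(Z)\|$. Outside the exceptional event,
$$|v(Q)-QY-\Pi(g(Q))|\le C\delta^{2+\gamma}+z^2\omega(z).$$
On the exceptional event the left side is bounded, because $|\Gamma_i|\le1$.

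The covariance factors in (14) for $Z^*$ and $Z^{**}$ are $1/n$ and $3/n$. Consequently the functional $QY+\Pi(g(Q))$ contributes exactly zero to (13). Concavity gives $\omega(z)\le(1+\sqrt n\,z)\,\omega(n^{-1/2})$, and Hoeffding's inequality gives $\mathbb E^*z^i\le Cn^{-i/2}$ for $i=2,3$. Taking expectations proves the claim. □

### 4.2 The Defect Near a Regular Law

**Lemma 7** *Assume [B1]. Let $k=n_l/2\ge k_0$ and $\delta=\delta_k$, and suppose that $s^2\ge\sigma^2/n_l$. If $|Z|=n_j$ with $j>l$ and $D_k(Z,P)\le9\delta$, then*
$$\rho(Z)\le\Lambda\big(|\Delta(Z)|/\tau+\delta^3/\tau^2\big).$$

*Proof* Write $n=n_j$ and $\eta=\delta^3/\tau^2$. We have $\delta/\tau\le C(\log N)^{3/2}$. Since $N\le2k$, we also have $\eta\le1$ for large $k_0$. Fix $t$ and put
$$y=t-m(Z),\qquad r_0=s^2-2\sigma^2/n\ge0,\qquad H_0=H(y,r_0).$$
By Lemma 2(b), changing $y$ by $O(\delta)$ and $r_0$ by $O(\delta^2)$ changes $H_0$ by at most a factor $\Lambda$.

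**Removing the nonlinear part.** Define
$$\xi_0=Z^*Y-ZY,\qquad\xi_1=m(Z^*)-m(Z)-\xi_0.$$
Then $\mathbb E^*\xi_1=\Delta(Z)$. For a typical half, (3) and Lemma 6(a) give
$$|\xi_0|\le4\delta,\qquad|\xi_1|\le C\delta^2,\qquad|(s^2-r(Z^*))_+-r_0|\le C\delta^3.$$
Lemma 2 and Taylor's formula therefore yield
$$W(Z^*,t)\le H(y-\xi_0,r_0)-\xi_1\,\partial_yH(y,r_0)+\Lambda\eta H_0.$$
For an atypical half, the same inequality holds with last term $(M^2+C/\tau)H_0$, by Lemma 2(c) and $|\xi_1|\le8$. By (7), these halves contribute at most $CNn^{-2}H_0\le C\eta H_0$ to the expected error. Hence
$$\mathbb E^*W(Z^*,t)\le\mathbb E^*H(y-\xi_0,r_0)+\big(C|\Delta(Z)|/\tau+\Lambda\eta\big)H_0.\tag{15}$$

**Normal approximation of the linear part.** Generate $Z^*$ by pairing the scenarios of $Z$ uniformly at random and selecting one member of each pair by a fair coin. Given the pairing,
$$\xi_0=\sum_{i=1}^{n/2}\pm a_i,\qquad|a_i|\le2/n,$$
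with independent signs. Here $na_i$ is the difference of the two values of $Y$ in pair $i$. Put $S=\sum_ia_i^2\le2/n$.

Following Lindeberg, replace the signs one at a time by independent standard normal variables. The first two moments agree at each replacement, and every intermediate sum is sub-Gaussian with variance proxy at most $2/n$. By Lemma 2(a,b), each replacement changes the expectation by at most $\Lambda n^{-3}\tau^{-3}H_0$. Since $n^{-2}\tau^{-3}\le\Lambda\eta$,
$$\mathbb E^*H(y-\xi_0,r_0)\le\mathbb E^*H(y,r_0+S)+\Lambda\eta H_0.$$

By (14) and Lemma 5, $\mathbb E^*S=\sigma^2/n+O(\delta^3)$. The joint law of the indices in two distinct pairs is within $C/n$, in total variation, of the product of its marginals. Thus $|\operatorname{Cov}^*(a_i^2,a_{i'}^2)|\le Cn^{-5}$ for $i\ne i'$, and $\operatorname{Var}^*S\le Cn^{-3}$. It follows that $\mathbb E^*|S-\sigma^2/n|\le C\delta^3$. The bound on $\partial_rH$ now gives
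$$\mathbb E^*H(y-\xi_0,r_0)\le H(y,r_0+\sigma^2/n)+\Lambda\eta H_0.\tag{16}$$

**Comparison with $W(Z,t)$.** By Lemma 6(a), $(s^2-r(Z))_+=r_0+\sigma^2/n+O(\delta^3)$. Lemma 2 gives
$$H(y,r_0+\sigma^2/n)\le(1+C\eta)W(Z,t),\qquad H_0\le\Lambda W(Z,t).$$
Combining these inequalities with (15) and (16) proves the claim, since all bounds are uniform in $t$. □

### 4.3 Width and Sample Size

In the next theorem, $v_N=v(Z_0)$ is the SAA value of the first $N$ scenarios of the main sample, and $n\in\{N,2N,4N,\dots\}$.

**Theorem 2** *Assume [B0] and [B1], and use the procedure of Section 3.3.*

*(a) We have $\mathbb P(T>n)\le C(\log n)^C\sqrt N/n$. As $N\to\infty$, $N\operatorname{Var}V\to\sigma^2$, and for every fixed $\alpha\in(0,1)$,*
$$U_\alpha=v_N+\frac{\sigma z_\alpha}{\sqrt N}+o_{\mathbb P}(N^{-1/2}).$$

*(b) If [B2] and [B3] also hold, then*
$$\mathbb P(T>n)\le\frac{C(\log N)^C}{\sqrt N}\Big[\frac Nn\,\omega(n^{-1/2})+\Big(\frac Nn\Big)^{1+\gamma/2}(\log n)^3\Big].$$

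*(c) If, in addition, (11) holds, then the total number of scenarios satisfies*
$$\mathbb E(n_{\rm p}+T)\le N+C\sqrt N(\log N)^C\Big(1+\int_0^1\frac{\omega(t)}t\,dt\Big).$$

*Proof* We first identify an event on which Lemma 7 applies to every sample in the reserve.

**Conditioning events.** Apply Lemmas 1 and 6(a) to the pilot. For large $N$, with probability at least $1-N^{-10}$,
$$|n_{\rm p}r(Z_{\rm p})-\sigma^2|\le CN^{-1/4}(\log N)^{3/2}.\tag{17}$$
On this event, (5) gives $s^2\ge\sigma^2/N$ for large $N$.

Let $n=n_l$. The tail bounds are trivial for bounded $n$ after increasing $C$, so assume that $n$ is large. Consider the event
$$\mathcal E=\{D_n(Z_l,P)\le\delta_n,\ \ s^2\ge\sigma^2/n\}.$$
If $n\ge N\log N$, its second condition always holds. Otherwise $N$ is large, and (17) applies. In both cases $\mathbb P(\mathcal E^c)\le2n^{-5}$. By (8) and (10),
$$\mathbb P(T>n)\le2\,\mathbb E\big[\beta_l(Z_l)\mathbf 1_{\mathcal E}\big]+Cn^{-5}.\tag{18}$$

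**Bounding the reserve.** Put $k=n/2$ and $\delta=\delta_k$. On $\mathcal E$, every sample $Z'$ admissible in $\beta_l(Z_l)$ satisfies $D_k(Z',P)\le9\delta$.

By Lemma 3, the terms of (6) with $n_j>n^4$ sum to at most $C\delta^3/\tau$. At most $C\log n$ terms remain, and we bound them by Lemmas 6(b) and 7. Under [B1] alone, the result is
$$\beta_l(Z_l)\le\Lambda(\log n)\,\delta^2/\tau\le\Lambda(\log n)^2\sqrt N/n.$$
With (18), this proves the tail bound in (a).

Under [B2] and [B3], we also use $\sum_{j>l}n_j^{-1}\omega(n_j^{-1/2})\le n^{-1}\omega(n^{-1/2})$. The term involving $\omega$ thus acquires no factor $\log n$:
$$\beta_l(Z_l)\le\Lambda\Big[\frac{\omega(n^{-1/2})}{n\tau}+(\log n)\Big(\frac{\delta^{2+\gamma}}\tau+\frac{\delta^3}{\tau^2}\Big)\Big].$$
Both $\sqrt N\,n^{-1-\gamma/2}$ and $Nn^{-3/2}$ are at most $N^{-1/2}(N/n)^{1+\gamma/2}$. Substituting the values of $\delta$ and $\tau$ proves (b).

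**Expected sample size.** We have
$$\mathbb ET=N+\sum_{l\ge0}n_l\,\mathbb P(T>n_l).$$
Monotonicity of $\omega$ gives $\sum_l\omega(n_l^{-1/2})\le C\int_0^1\omega(t)\,dt/t$. Also, $\sum_l2^{-l\gamma/2}(\log n_l)^3\le C(\log N)^3$. Part (c) follows from (b) and $n_{\rm p}\le\sqrt N+2$.

**Width.** By (17), $Ns^2\to\sigma^2$ in probability. Since $Ns^2\le2$ and $N\tau^2\to0$, Theorem 1 gives $N\operatorname{Var}V\to\sigma^2$. For the same reasons, $\sqrt Nq_\alpha\to\sigma z_\alpha$ in probability.

Lemmas 1, 5, and 6(a) give $m(Z_0)-v_N=O_{\mathbb P}(\log N/N)$ and $Nr(Z_0)\to\sigma^2$ in probability. Thus the density $W(Z_0,\cdot)$ has mean $v_N+o_{\mathbb P}(N^{-1/2})$ and variance $o_{\mathbb P}(1/N)$. Finally, $L_0\le W$ and $\mathbb P(T=N)\to1$. Chebyshev's inequality gives $V=v_N+o_{\mathbb P}(N^{-1/2})$, which completes (a). □

## 5 Lower Bounds

### 5.1 Test Problems

Let $u=(u^{(1)},u^{(2)})\in\{-1,1\}^2$ have independent coordinates with means $(\theta,a)\in[-\frac12,\frac12]^2$. For a scalar decision $x$, take
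$$F(x,u)=c(x)-u^{(1)}x+u^{(2)}.$$
Each problem below satisfies [B0] after rescaling. Its optimal value has the form
$$v^*=a-b\,\theta^2/2-w(\theta),$$
where $b\in\{0,1\}$, $w(\theta)=0$ for $\theta\le0$, and $0<w(\theta)\le\theta$ for $0<\theta\le\frac12$.

**TIE.** Take $X=[0,1]$ and $c=0$. Then $b=0$ and $w(\theta)=\theta_+$. All decisions are optimal when $\theta=0$.

**BOUND.** Take $X=[0,1]$ and $c(x)=x^2/2$. Then $b=0$ and $w(\theta)=\theta_+^2/2$. Assumption [B1] holds uniformly, but strict complementarity fails at $\theta=0$.

**MOD($\omega$).** Let $\omega$ be continuous, concave, and nondecreasing, with $\omega(0)=0$ and $0<\omega\le1$ on $(0,\infty)$. Put
$$w(\theta)=\int_0^{\theta_+}(\theta-y)\,\omega(y)\,dy.$$
Take $X=[-2,2]$, and let $c$ be the convex conjugate of $\theta^2/2+w(\theta)$. Then $b=1$ and $\frac12\le c''\le1$. For $|g|\le\frac12$, we have $\Psi''(g)=-1-\omega((\theta-g)_+)$. Thus [B1]–[B3] hold uniformly, with $\gamma=1$ and modulus $\omega$ before rescaling. Concavity gives
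$$w(\theta)\ge\theta^2\omega(\theta)/6\qquad(\theta>0).\tag{19}$$
For $\omega(t)=\min\{t,1\}$, the function $c''$ is Lipschitz, and the problem satisfies all assumptions of [1].

### 5.2 The Cost of Exact Coverage

A bound that equals $+\infty$ with probability $\alpha$ and $-\infty$ otherwise is exact and uninformative. We call $U$ *nontrivial* if $\mathbb P_{0,0}(|U|<\frac14)>0$, where the subscripts are $(\theta,a)$ and the true value is zero. No other accuracy is required.

**Theorem 3** *Consider one of the test problems. Suppose that a sequential procedure stops almost surely under each of its laws, after $T$ scenarios. Suppose that it returns a nontrivial bound $U$ that is exact at one level $\alpha\in(0,1)$ for all $(\theta,a)$. Put $p(n)=\sup_{\theta,a}\mathbb P_{\theta,a}(T>n)$. Then, for every $q>0$,*
$$\sum_{n\ge1}n^{q-1}p(n)<\infty\quad\Longrightarrow\quad\int_0^{1/2}\frac{w(\theta)}{\theta^{2q+1}}\,d\theta<\infty.$$
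*In particular, the series diverges in each of the following cases:*

- *TIE, with $q=1/2$;*
- *BOUND, with $q=1$;*
- *MOD($\omega$), with $q=1$, whenever the Dini condition (11) fails;*
- *MOD($\min\{t,1\}$), with $q=3/2$.*

*Proof* Fix $t\in[-\frac14,\frac14]$ and put $a(\theta)=t+b\theta^2/2$. Along this curve the optimal value is $t-w(\theta)$. Define $\pi(\theta)=\mathbb P_{\theta,a(\theta)}(U\ge t)$. Exactness gives $\pi(\theta)=\alpha$ for $\theta\le0$, and
$$\alpha-\pi(\theta)=\mathbb P_{\theta,a(\theta)}\big(t-w(\theta)\le U<t\big)\qquad(\theta>0).\tag{20}$$

**Smoothness of $\pi$.** Write $\pi=\sum_{j\ge0}\pi_j$, where $\pi_0$ is the contribution of $\{T\le1\}$ and $\pi_j$ is that of $\{2^{j-1}<T\le2^j\}$. Put $p_0=1$ and $p_j=p(2^{j-1})$.

Each $\pi_j$ is a nonnegative combination of the probabilities of strings of $2^j$ scenarios, so it is a polynomial in $\theta$. For complex $z$ with $|\operatorname{Re}z|\le\frac12$,
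$$|1\pm z|\le(1\pm\operatorname{Re}z)\exp\big(2(\operatorname{Im}z)^2\big).$$
For complex $|\theta|\le\frac12$, we have $|a(\theta)|\le\frac38$ and $|\operatorname{Im}a(\theta)|\le|\operatorname{Im}\theta|$. Comparing each string probability with its value at the real parameters $(\operatorname{Re}\theta,\operatorname{Re}a(\theta))$ gives
$$|\pi_j(\theta)|\le p_j\exp\big(4\cdot2^j(\operatorname{Im}\theta)^2\big).$$
Fix an integer $k>2q$. Cauchy's estimate on discs of radius $2^{-j/2}/4$ yields $|\pi_j^{(k)}|\le C2^{jk/2}p_j$ on $[-\frac14,\frac14]$, with $C$ depending only on $k$.

Let $0<\theta\le1/(4k)$. Take the $k$th finite difference of $\pi$ at the nodes $\theta,0,-\theta,\dots,-(k-1)\theta$. It equals $\pi(\theta)-\alpha$. Bounding the differences of the $\pi_j$ separately and using (20), we obtain
$$\mathbb P_{\theta,a(\theta)}\big(t-w(\theta)\le U<t\big)\le E(\theta):=C\sum_{j\ge0}p_j\min\{1,(2^{j/2}\theta)^k\},\tag{21}$$
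uniformly in $t$.

**Covering the possible outputs.** By nontriviality, there is an integer $\nu$ such that
$$c_1=\mathbb P_{0,0}\big(|U|<\tfrac14,\ T\le\nu\big)>0.$$
For $\nu$ scenarios, the likelihood ratio of any law in the family with respect to $\mathbb P_{0,0}$ is at least $4^{-\nu}$. Cover $(-\frac14,\frac14)$ by at most $1/w(\theta)$ intervals $[t-w(\theta),t)$ with $|t|\le\frac14$. Applying (21) to each interval gives
$$c_1w(\theta)\le4^\nu E(\theta).$$

**Integration.** Since $k>2q$,
$$\int_0^{1/(4k)}\frac{w(\theta)}{\theta^{2q+1}}\,d\theta\le\frac{4^\nu}{c_1}\int_0^\infty\frac{E(\theta)}{\theta^{2q+1}}\,d\theta\le C'\sum_{j\ge0}2^{jq}p_j.$$
Because $p$ is nonincreasing, the last sum is finite whenever $\sum_nn^{q-1}p(n)$ is. This proves the implication. The four cases follow from the formulas for $w$ and from (19). □

The last case shows that no bounded sample size gives a nontrivial exact one-sided bound in general, even under the assumptions of [1]. Theorems 2 and 3 also give a sharp criterion. The family MOD($\omega$) admits a nontrivial exact bound with
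$$\sum_n\sup_{\theta,a}\mathbb P_{\theta,a}(T>n)<\infty$$
if and only if $\omega$ satisfies the Dini condition.

## 6 Conclusions

For bounded Lipschitz stochastic programs, one sequential procedure has zero coverage error under every law. For the regular programs of Section 4, it retains the asymptotic width of the normal interval and uses at most $N^{1/2+o(1)}$ additional scenarios on average. Uniqueness, strict complementarity, and regularity of the Hessian govern the cost of exact inference, and the test problems show that each of them matters.

Several limitations remain. The procedure is randomized and needs the bounds in [B0]. Its coverage is exact for every admissible $N$, but the constants in the sample-size bounds are large, so it may sample far beyond $N$ when $N$ is small. The half-sample expectations and the suprema in (6) use no further scenarios, but we have no efficient way to compute them.

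The lower bounds concern one-sided exactness and tails that are uniform over a family of laws. They do not determine the best tail exponent for nonsmooth integrands with a Lipschitz perturbed Hessian, where Theorem 2 gives $5/4$. That exponent, and a computationally efficient substitute for the reserve, are left open.
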